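# Interactive Regret Minimization with Real Tuples for Smoothed Nonlinear Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nanongkai, Lall, Das Sarma and Makino showed that a user's regret falls exponentially when she repeatedly picks her favorite among a few tuples. Their algorithm assumes a linear utility and displays artificial tuples. They asked whether either restriction can be removed.

We remove both in a smoothed model. The database is an arbitrary finite subset of $[0,1]^d$. The utility is an unknown difference of two Lipschitz convex functions, plus a linear term with randomly perturbed weights. For fixed dimension, perturbation size and failure probability, $O(\log^{d+1}(1/\epsilon))$ comparisons of real tuples give regret $\epsilon$, whatever the size of the database. For smooth or convex utilities the bound is $O(\log(1/\epsilon))$, which is optimal for $d\ge2$. If the nonlinear part is smaller than the perturbation by a suitable polynomial factor in $d$, then $\mathrm{poly}(d)\log(1/\epsilon)$ comparisons suffice.

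The perturbation is necessary. For worst-case increasing concave Lipschitz utilities in fixed dimension, the optimal number of tuples is $\epsilon^{-(d-1)/2}$, up to logarithms, when artificial tuples are allowed. For $d\ge3$, it is polynomially larger when they are not.

**Keywords:** Regret Minimization, Strong Truthfulness, Smoothed Analysis

## 1. INTRODUCTION

A database user can rarely state her utility function, but she can say which of two tuples she prefers. *Interactive regret minimization* [1] uses such answers to find a tuple almost as good as her favorite. For linear utilities, $O(d\log(d/\epsilon))$ comparisons give regret ratio $\epsilon$, while a system that asks nothing must display about $\epsilon^{-(d-1)/2}$ tuples [1].

Now consider Maya, who is choosing an apartment. Extra floor space matters to her only up to a point, a balcony is worth little on a noisy street, and rent hurts much more once it passes her budget. Her utility is not linear, and the system has no formula for it. Moreover, she should only be shown apartments that exist.

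Both difficulties are posed as open problems in [1]. The second has since been addressed for linear utilities [2, 3, 4]. We study the two together:

> How many real tuples must the system display to make the regret at most $\epsilon$, if it knows no parametric form for the utility?

In the worst case the answer is discouraging, because even a concave utility can hide a bonus on one tuple without changing the order of the others. However, such a utility has to be tuned to the database. This raises a second question:

> Does interaction regain its power when the user's attribute weights are slightly random?

We show that it does, for every database and a large nonparametric class of utilities. Call a function *regular* if it is a difference of two Lipschitz convex functions. On the unit cube, this includes all Lipschitz concave or convex functions, all functions with Lipschitz gradient, and all continuous functions with finitely many linear pieces. A *smoothed user* has utility $\langle u,p\rangle+g(p)$. An adversary chooses the database and the regular function $g$, and the weights $u$ are then drawn once, with spread $\sigma$.

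### Our results

- **Polylogarithmically many real tuples suffice** (Theorem 1). For fixed $d$, $\sigma$ and failure probability, a deterministic algorithm gives a smoothed user regret $\epsilon$ after $O(\log^{d+1}(1/\epsilon))$ comparisons. If $g$ is smooth or convex, $O(\log(1/\epsilon))$ suffice. On $w$-bit data it finds the exact favorite with $O(w^{d+1})$ comparisons.
- **Mild nonlinearity costs only a polynomial in $d$** (Theorem 7). If the slopes of the two convex parts of $g$ are at most about $\sigma/(d^3\log d)$, then $\tilde O(d^4)\log(1/\epsilon)$ comparisons suffice in expectation, at constant failure probability. Here $\epsilon$ may be arbitrarily small compared with the nonlinearity.
- **In the worst case, real tuples are polynomially weaker than artificial ones** (Theorem 9). For increasing concave Lipschitz utilities and fixed $d$, the optimal number of tuples is $\tilde\Theta(\epsilon^{-(d-1)/2})$ if artificial ones are allowed. With real tuples only, the exponent grows by at least $\frac{d-2}{4(d-1)}$. For $d=3$ it goes from $1$ to at least $9/8$.
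- **The assumptions are needed** (Theorem 10). For smoothed users, the number of tuples becomes polynomial in $1/\epsilon$ if we forbid interaction or assume only that $g$ is Lipschitz. The factor $\sigma^{-d}$ in Theorem 1 is also unavoidable.

The algorithm never learns the utility. It rests on a structural fact (Lemma 5): for most weights, no tuple with noticeable regret lies very close to the favorite, when distance is measured against the spread of the tuples that beat it.

**Organization:** Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm, and Section 5 its variant for mildly nonlinear users. Section 6 gives the lower bounds and Section 7 concludes. Proofs not given in the text are in Appendix A.

## 2. RELATED WORK

The closest work is [1], whose interaction model we use. Xie, Wong and Lall [2] call an algorithm *strongly truthful* if it shows only real tuples, and give an optimal one for $d=2$. Zhang, Tatti and Gionis [3] use $O(d\log^2(d/\epsilon)\log n)$ comparisons on $n$ tuples. Cohen-Addad et al. [4] give related bounds for arbitrary point sets. Both papers build on the inference technique of Kane, Lovett, Moran and Zhang [5], and so does our sampling step in Section 5. All of these results concern linear functions.

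Nonlinear utilities have been studied without interaction, for particular convex, concave and CES families [6]. Korhonen, Wallenius and Zionts [7] use comparisons of real alternatives to prune under a quasi-concave utility. Theorem 9 applies to every method of that kind. Comparison-based convex optimization [8] chooses its query points freely, which strong truthfulness forbids.

Bartlett, Gabillon and Valko [9] obtain nearly exponential convergence in global optimization. They *assume* that a given hierarchical partition has boundedly many near-optimal cells per level. We instead prove the property that our algorithm needs, and our cells adapt to the surviving tuples.

Smoothed analysis is due to Spielman and Teng [10]. Beier and Vöcking [11] perturb linear objectives in discrete optimization, and Cortild and Cartis [12] study smoothed complexity in continuous optimization. Two of our tools also come from elsewhere. Lemma 3 is a discrete form of the Alexandrov–Bakelman–Pucci sliding argument (see [13]). Lemma 4 uses the log-Laplace transform behind the entropic barrier of Bubeck and Eldan [14].

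## 3. DEFINITIONS

The database is a finite set $D\subseteq[0,1]^d$. The user has a utility $U:\mathbb R^d\to\mathbb R$ and a favorite tuple $p^*\in\arg\max_{p\in D}U(p)$. Let
$$\mathrm{gap}(p)=U(p^*)-U(p).$$
In each round she picks the best of the tuples shown, breaking ties by a fixed order. A round with two tuples is a *comparison*.

Her *regret* is the smallest gap of a displayed tuple of $D$. The regret ratio of [1] is the regret divided by $U(p^*)$. Thus, if $U(p^*)\ge U_0>0$, regret $\epsilon U_0$ gives regret ratio $\epsilon$. In our lower bounds, adding a constant makes $U(p^*)=\Theta(1)$ for fixed $d$, so they hold for the ratio too.

Let $Q=[-1,1]^d$. A function $g$ is *$G$-regular* if $g=b-a$, where $a,b:\mathbb R^d\to\mathbb R$ are convex and all their subgradients lie in $GQ$. It is also *semiconvex* if we can take $a(p)=\frac\beta2\|p\|^2$ on the unit cube, with $0\le\beta\le G$. Lipschitz convex functions and functions with Lipschitz gradient are semiconvex for a suitable $G$. Norms are Euclidean unless marked.

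A *$(G,\sigma)$-smoothed user* has utility
$$U(p)=\langle u,p\rangle+g(p),$$
where $g$ is $G$-regular and $G\le1$. The coordinates of $u$ are independent, and each has a unimodal density on $[-1,1]$ bounded by $1/\sigma$. For example, each weight may be uniform on an interval of length $\sigma$. Both $D$ and $g$ are fixed before $u$ is drawn. The bounds $G\le1$ and $u\in Q$ only fix the unit of utility.

The algorithm is given $D$, the ratio $\kappa=G/\sigma$ (or an upper bound on it), and $\epsilon,\delta\in(0,\frac12]$. We write $L=\log_2(d/\epsilon)$.

For a convex function $c$ with a chosen subgradient $c'(x)$, the *Bregman divergence* is
$$\mathrm{Br}_c(p,x)=c(p)-c(x)-\langle c'(x),p-x\rangle\ \ge0.$$
Finally, let $\rho=\epsilon/(3d)$. The *spread* of a nonempty set $X\subseteq D$ is the symmetric convex body
$$E(X)=\mathrm{conv}(X-X)+\rho Q.$$

## 4. THE SpreadShrink ALGORITHM

**Theorem 1.** *SpreadShrink is deterministic and strongly truthful. For every database and every $(G,\sigma)$-smoothed user, it achieves regret at most $\epsilon$ with probability at least $1-\delta$ over $u$. It uses at most*
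$$\Big(Cd^2\big(1+d\kappa L/\delta\big)\Big)^d\cdot L$$
*comparisons, where $C$ is an absolute constant. If $g$ is known to be semiconvex, the inner factor $L$ can be dropped.*

*The same holds if the user answers by any fixed ranking that puts $p$ above $q$ whenever $U(p)>U(q)+\epsilon$.*

The algorithm keeps a set $X$ of candidates and works in phases. Each phase splits $X$ into groups that are small relative to the spread of $X$, ranks one representative per group, and discards the worst groups.

To form the groups we use an *$\eta$-net* of $X$, that is, a maximal subset in which no two tuples differ by a vector of $\eta E(X)$. Every $x\in X$ is assigned to a net point $y$ with $x-y\in\eta E(X)$, and net points are assigned to themselves. The bodies $y+\frac\eta2E(X)$ are disjoint and lie in a translate of $(1+\frac\eta2)E(X)$. Hence the net has at most $(1+2/\eta)^d$ points.

**Algorithm 1** SpreadShrink$(D,\eta)$

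1. Let $X=D$. Repeat Lines 2–5 until $X$ is empty.
2. Take an $\eta$-net of $X$ as the representatives.
3. Denote them $y_1,\dots,y_m$ from best to worst. Let $X_j$ be the union of the groups of $y_1,\dots,y_j$, with $X_0=\emptyset$.
4. Find the least $j$ such that $E(X)\subseteq2d\,E(X_j)$.
5. Let $X=X_{j-1}$.
6. Display the best representative of all phases.

The representatives need not be sorted. The test in Line 4 is monotone in $j$ and depends only on the set $\{y_1,\dots,y_j\}$. Binary search with linear-time median selection [15] therefore finds $j$ and $X_{j-1}$ with $O(m)$ comparisons. Another $m$ comparisons maintain the best representative.

Line 4 discards just enough groups to make the spread thin in some direction. This bounds the number of phases.

**Lemma 2.** *For any choice of groups and any answers, there are $O(dL)$ phases.*

Since $X$ ends up empty, the favorite is eventually discarded. We must show that its representative is nearly optimal when this happens. The only use of randomness is the following lemma, which holds for any function $g$.

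**Lemma 3.** *Let $c$ be a convex function, independent of $u$, with chosen subgradients $c'(x)\in\tau Q$ for $x\in D$. With probability at least $1-2d\tau/\sigma$, the favorite is unique and*
$$\mathrm{gap}(p)\ge\mathrm{Br}_c(p,p^*)\qquad\text{for all }p\in D.$$

To see why this helps, let $\ell=a'(p^*)-b'(p^*)-u\in3Q$ and $\lambda(p)=\langle\ell,p-p^*\rangle$. Then
$$\mathrm{gap}(p)=\lambda(p)+\mathrm{Br}_a(p,p^*)-\mathrm{Br}_b(p,p^*).\tag{1}$$
Taking $c$ proportional to $a+b$ bounds both nonlinear terms by a multiple of the gap.

This controls $U$ on the segments from $p^*$ toward good tuples. However, the representative of $p^*$ may lie in the opposite direction, behind a kink of $a$. We therefore also apply Lemma 3 to a blurred version of $a$, whose divergence controls $a$ in both directions.

**Lemma 4.** *Let $a$ be convex with subgradients in $GQ$, where $G\le1$, and let $\Delta>0$. There is a convex function $a_\Delta$ with gradients in $GQ$, and for each $x$ a seminorm $N_x$ with $N_x(v)\le2d\|v\|_\infty$, such that:*

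*(i) $\mathrm{Br}_{a_\Delta}(x+v,x)\ge N_x(v)/2-\Delta$ for all $v$;*

*(ii) $\mathrm{Br}_a(x+v,x)\le2e(d+1)N_x(v)$ whenever $N_x(v)\le\Delta/e$.*

We need one blurred function for each scale of the gap. Let $J=\lceil\log_2(3d/\epsilon)\rceil$ in general, and $J=0$ in the semiconvex case. Set
$$t=\min\Big\{1,\frac{\delta}{2d\kappa(J+2)}\Big\},\qquad K=\frac{400d}{t},\qquad\eta=\frac1{4dK}.$$

**Lemma 5.** *With probability at least $1-\delta$, every $y\in D$ with $\mathrm{gap}(y)>\epsilon$ satisfies*
$$y-p^*\notin\tfrac1K\,E\big(\{z\in D:\mathrm{gap}(z)\le2\,\mathrm{gap}(y)\}\big).$$

The event in Lemma 5 does not depend on the algorithm. It therefore holds in all phases at once, although the candidate sets depend on $u$.

PROOF OF THEOREM 1. **Truthfulness:** All representatives belong to $D$.

**Number of comparisons:** Each phase uses $O((1+8dK)^d)$ comparisons, and $J=O(L)$. Lemma 2 gives the bound.

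**Regret:** Assume the event of Lemma 5. Consider the phase that discards $p^*$. Let $y_i$ be its representative and $Y=\{y_1,\dots,y_i\}$. Since $i\ge j$,
$$E(X)\subseteq2d\,E(X_i)\subseteq2d\big(E(Y)+2\eta E(X)\big).$$
As $4d\eta\le\frac12$, comparing support functions gives $E(X)\subseteq4d\,E(Y)$. Hence
$$y_i-p^*\in\eta E(X)\subseteq\tfrac1KE(Y).$$
Suppose $\mathrm{gap}(y_i)>\epsilon$. Every $z\in Y$ is ranked at least as high as $y_i$, so $\mathrm{gap}(z)\le\mathrm{gap}(y_i)+\epsilon\le2\,\mathrm{gap}(y_i)$. This contradicts Lemma 5. □

**Corollary 6.** *Fix $d,\sigma,\delta$. If all attribute values are multiples of $2^{-w}$, then $O(w^{d+1})$ comparisons of real tuples find the exact favorite of a smoothed user with probability at least $1-2\delta$.*

PROOF. Apply Lemma 3 to $c(p)=\frac{\delta\sigma}{4d}\|p\|^2$. With probability at least $1-\delta$, every tuple other than $p^*$ has gap at least $\delta\sigma4^{-w}/(4d)$. Run SpreadShrink with $\epsilon$ equal to half of this. □

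## 5. MILDLY NONLINEAR USERS

The exponential dependence on $d$ comes from displaying the whole net. When $\kappa$ is small, most net points can be placed without being shown.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. If $\kappa\le c_0\delta/(d^3\log2d)$, a randomized strongly truthful algorithm gives a $(G,\sigma)$-smoothed user regret at most $\epsilon$ with probability at least $1-\delta$. It uses $O(d^4\log^3(2d)\cdot L)$ comparisons in expectation.*

We change only the way groups are formed. Let $\eta=1/(80d)$. For $S\subseteq X$, sorted by the user as $s_1,s_2,\dots$, define
$$Z(S)=E(X)+\sum_k[-1,1]\,(s_k-s_{k+1}).$$
We say that $S$ *covers* $x$ if $x-s\in\eta Z(S)$ for some $s\in S$. Let $M$ be the largest integer with $(1+\eta)^{M-1}\le M^d$, so that $M=O(d^2\log2d)$.

**Algorithm 2** SampleGroups$(X)$

1. Compute an $\eta$-net of $X$.
2. While some net point is unassigned, draw a batch $S$ of $2M$ independent uniform unassigned net points and sort it. Assign each unassigned net point covered by $S$ to a tuple $s\in S$ that witnesses the covering.
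3. Give each $x\in X$ the representative assigned to its net point. Sort the representatives of the nonempty groups.

**Lemma 8.** *Each batch covers, in expectation, at least half of the unassigned net points.*

PROOF OF THEOREM 7. Run Algorithm 1 with Line 2 replaced by SampleGroups.

**Number of comparisons:** The net has $n_0\le(1+160d)^d$ points. By Lemma 8, more than $r$ batches are needed with probability at most $n_02^{-r}$. Thus a phase has $O(d\log2d)$ batches with a geometric tail, and its sorting costs $O(d^3\log^32d)$ comparisons in expectation. Now apply Lemma 2.

**Regret:** Apply Lemma 3 to $c=8M(a+b)$. It fails with probability at most $32dM\kappa\le\delta$, if $c_0$ is small enough. Otherwise (1) gives
$$|\lambda(p)-\mathrm{gap}(p)|\le\mathrm{gap}(p)/(8M)\qquad\text{for all }p\in D.$$
In particular, $\frac12\mathrm{gap}\le\lambda\le\frac32\mathrm{gap}$ on $D$.

Consider the phase that discards $p^*$, and let $W=\max_{v\in E(X)}\langle\ell,v\rangle$. On $X$ we have $\mathrm{gap}\le2W$ and $|\lambda-\mathrm{gap}|\le W/(4M)$. Gaps are nondecreasing along a sorted batch, so
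$$\sum_k|\lambda(s_k)-\lambda(s_{k+1})|\le2W+2M\cdot\frac{2W}{4M}=3W.$$
Thus $|\langle\ell,v\rangle|\le4W$ on $Z(S)$. It follows that $\lambda$ differs by at most $5\eta W$ between any $x\in X$ and its representative.

Let $y_i$ represent $p^*$. Then $\lambda(y_i)\le5\eta W$, so $\mathrm{gap}(y_k)\le10\eta W$ for all $k\le i$. Hence $0\le\lambda\le20\eta W$ on $X_i$. Also $|\langle\ell,v\rangle|\le\epsilon$ on $\rho Q$. Since $E(X)\subseteq2d\,E(X_i)$,
$$W\le2d(20\eta W+\epsilon)=W/2+2d\epsilon.$$
Therefore $W\le4d\epsilon$ and $\mathrm{gap}(y_i)\le10\eta W\le\epsilon/2$. □

## 6. LOWER BOUNDS

Our lower bounds count displayed tuples. They hold for randomized algorithms that succeed with probability at least $1/2$, and, unless stated otherwise, for questions of any size.

We first remove the perturbation. Let $\mathcal C$ be the class of concave utilities that are strictly increasing in each attribute and have supergradients in $[0,1]^d$.

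**Theorem 9.** *Fix $d\ge2$, and let the database and $U\in\mathcal C$ be worst-case.*

*(a) If any tuple of $[0,2]^d$ may be displayed, then $\epsilon^{-(d-1)/2}\,\mathrm{polylog}(1/\epsilon)$ comparisons suffice for regret $\epsilon$, and $\Omega(\epsilon^{-(d-1)/2})$ tuples are necessary.*

*(b) If $d\ge3$, every strongly truthful algorithm needs*
$$\Omega\Big(\epsilon^{-\frac{d-1}2-\frac{d-2}{4(d-1)}}\Big)$$
*tuples.*

The artificial tuples in (a) are unrestricted and may be better than every real tuple. The next theorem shows that the other features of Theorem 1 are also needed.

**Theorem 10.** *Let $d\ge2$ and let $u$ be uniform on $[0,\sigma]^d$, with $\sigma\le1$. Each of the following holds for some database, with hidden constants depending on $d$.*

*(a) For $1$-regular $g$, regret $\epsilon$ needs at least $\frac12\big(4(d\sigma+\epsilon)\big)^{-d}$ tuples, real or artificial.*

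*(b) For $g=0$, regret $\epsilon$ needs $\Omega((\sigma/\epsilon)^{(d-1)/2})$ tuples without interaction, and $\Omega(\log(\sigma/\epsilon))$ tuples with pairwise comparisons.*

*(c) If $g$ is only assumed $O(1)$-Lipschitz on the cube, regret $\epsilon$ needs $\Omega(\epsilon^{-d/2})$ tuples, even for $\sigma=1$.*

By (a), $2^{d-1}$ tuples are needed when $\kappa\ge16d$ and $\epsilon\le1/16$. Together with Theorem 7, this places the transition from polynomial to exponential dependence on $d$ between $\kappa\approx d^{-3}$ and $\kappa\approx d$.

## 7. CONCLUSIONS

Interaction can reduce the number of displayed tuples from polynomial to polylogarithmic without linear utilities or artificial tuples. In fixed dimension, it is enough that the utility is regular and the weights are slightly random. Without randomness the gain for concave users is only polynomial, and strong truthfulness itself costs a polynomial factor.

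Our results are theoretical, and the constants are large. Unlike the algorithm of [1], ours gives a probabilistic guarantee and does not certify the regret of an individual user. We do not know whether $O(\log(1/\epsilon))$ comparisons suffice for all regular utilities, or the exact worst-case exponent for real tuples. Sharpening the threshold for $\kappa$ and exploiting larger questions also remain open.

## APPENDIX

## A. OMITTED PROOFS

### A.1 Upper bounds

PROOF OF LEMMA 2. Suppose a phase replaces $X$ by a nonempty $X'$. By the minimality of $j$, $E(X)\not\subseteq2d\,E(X')$. So in some direction $E(X)$ has half-width $h$ and $E(X')$ has half-width less than $h/(2d)$.

Let $A$ be the $(d-1)$-volume of the central section of $E(X)$ orthogonal to this direction. By symmetry and Brunn's theorem, no parallel section is larger. Since $E(X')\subseteq E(X)$, we get $\mathrm{vol}\,E(X')\le hA/d$. On the other hand, $E(X)$ contains two cones of height $h$ over the central section, so $\mathrm{vol}\,E(X)\ge2hA/d$.

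Thus the volume at least halves. As $\rho Q\subseteq E(X)\subseteq(1+\rho)Q$, there are at most $1+d\log_2(1+1/\rho)$ phases. □

PROOF OF LEMMA 3. We may assume $2\tau\le\sigma$. For $x\in D$, let $V_x$ be the set of $\zeta\in\mathbb R^d$ for which $x$ is the unique maximizer on $D$ of $\langle\zeta,p\rangle+g(p)+c(p)$. These sets partition $\mathbb R^d$ up to finitely many hyperplanes.

If $\zeta\in V_x$ and $u=\zeta+c'(x)$, then every other $p\in D$ satisfies
$$U(x)-U(p)>c(p)-c(x)+\langle c'(x),x-p\rangle=\mathrm{Br}_c(p,x)\ge0.$$
So $x$ is the unique favorite for $u$, and the claimed inequality holds. In particular, the translates $V_x+c'(x)$ are disjoint.

Let $\varphi_i$ be the density of $u_i$, and let $\varphi_i^-(s)=\inf_{|s'-s|\le\tau}\varphi_i(s')$. Each superlevel set of $\varphi_i$ is an interval, and passing to $\varphi_i^-$ shortens it by at most $2\tau$. Integrating over the levels in $[0,1/\sigma]$ gives $\int\varphi_i^-\ge1-2\tau/\sigma$. Hence the union of the translates has probability at least
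$$\sum_x\int_{V_x}\prod_i\varphi_i^-(\zeta_i)\,d\zeta\ \ge\ (1-2\tau/\sigma)^d\ \ge\ 1-2d\tau/\sigma.\qquad□$$

PROOF OF LEMMA 4. Let $a^*$ be the convex conjugate of $a$. Its domain $\mathcal W$ is a convex subset of $GQ$. Integrals below use Lebesgue measure on the affine hull of $\mathcal W$, or unit mass if $\mathcal W$ is a point. Define
$$a_\Delta(x)=\Delta\ln\int_{\mathcal W}\exp\frac{\langle w,x\rangle-a^*(w)}{\Delta}\,dw.$$
Fix $x$ and put
$$V(w)=\big(a^*(w)+a(x)-\langle w,x\rangle\big)/\Delta.$$
This function is convex and nonnegative, and $V(a'(x))=0$. Let $P$ be a random point of $\mathcal W$ with density proportional to $e^{-V}$, and let $\bar w=\mathbb EP$. The function $a_\Delta$ is a log-Laplace transform, so it is convex with gradient $\bar w\in GQ$ at $x$. Set
$$N_x(v)=\mathbb E\,|\langle P-\bar w,v\rangle|.$$
This is a seminorm, and it is at most $2d\|v\|_\infty$.

(i) The variable $Z=\langle P-\bar w,v\rangle/\Delta$ is log-concave with mean zero. Such a variable satisfies $\Pr[Z\ge0]\ge1/e$ (Grünbaum's inequality; see [16]). Also $\mathbb E[Z\mid Z\ge0]\ge\mathbb E|Z|/2$. By Jensen's inequality conditioned on $Z\ge0$,
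$$\mathrm{Br}_{a_\Delta}(x+v,x)=\Delta\ln\mathbb Ee^Z\ge\Delta\big(\mathbb E|Z|/2-1\big)=N_x(v)/2-\Delta.$$

(ii) We first show that every $w\in\mathcal W$ satisfies
$$|\langle w-\bar w,v\rangle|\le e\,(d+1+V(w))\,N_x(v).\tag{2}$$
Let $\gamma=1/(d+1+V(w))$ and $\Phi(w')=(1-\gamma)w'+\gamma w$. The map $\Phi$ sends $\mathcal W$ into itself and has Jacobian at least $(1-\gamma)^d$. Moreover $V(\Phi(w'))\le V(w')+\gamma V(w)$. Restricting the integral that defines $N_x(v)$ to $\Phi(\mathcal W)$ gives
$$N_x(v)\ge(1-\gamma)^de^{-\gamma V(w)}\,\mathbb E|\langle\Phi(P)-\bar w,v\rangle|.$$
The factor in front is at least $\exp\big(-\frac{d}{d+V(w)}-\frac{V(w)}{d+V(w)}\big)=1/e$. By Jensen's inequality, the expectation is at least $\gamma|\langle w-\bar w,v\rangle|$. This proves (2).

By conjugate duality, $a(x+v)-a(x)=\sup_w\big(\langle w,v\rangle-\Delta V(w)\big)$. Applying (2) to $w$ and to $a'(x)$ gives
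$$\mathrm{Br}_a(x+v,x)\le\sup_w\Big(2e(d+1)N_x(v)+V(w)\big(eN_x(v)-\Delta\big)\Big).$$
The last term is nonpositive when $N_x(v)\le\Delta/e$. □

PROOF OF LEMMA 5. Let $\Delta_j=2^j\epsilon$. Apply Lemma 3 to
$$c=t\Big(a+b+\sum_{j=1}^Ja_{\Delta_j}\Big),$$
with $\tau=tG(J+2)$. Bregman divergences are additive and nonnegative. So, with probability at least $1-\delta$, the divergence at $(z,p^*)$ of each of $a$, $b$ and $a_{\Delta_1},\dots,a_{\Delta_J}$ is at most $\mathrm{gap}(z)/t$, for all $z\in D$. Assume this event.

Let $\mathrm{gap}(y)>\epsilon$, and choose $\Delta=\Delta_j$ with $\Delta/2<\mathrm{gap}(y)\le\Delta$. Let $Y=\{z\in D:\mathrm{gap}(z)\le2\,\mathrm{gap}(y)\}$. Suppose that $y-p^*=v/K$ with $v\in E(Y)$.

By (1), every $z\in Y$ has $|\lambda(z)|\le2\Delta(1+1/t)\le4\Delta/t$. Also $|\langle\ell,\cdot\rangle|\le\epsilon\le\Delta$ on $\rho Q$. Hence $|\langle\ell,v\rangle|\le9\Delta/t$, and
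$$\lambda(y)\le9\Delta/400.$$

*General case.* All gaps are at most $3d$, so $j\le J$. Let $N=N_{p^*}$ be the seminorm of Lemma 4 for this $\Delta$. By part (i), every $z\in Y$ has
$$N(z-p^*)\le2(2\Delta/t+\Delta)\le6\Delta/t.$$
Since $N\le\epsilon$ on $\rho Q$, we get $N(v)\le13\Delta/t$. Thus $N(y-p^*)\le13\Delta/(400d)\le\Delta/e$. By part (ii),
$$\mathrm{Br}_a(y,p^*)\le142\Delta/400.$$

*Semiconvex case.* Take $a'(p)=\beta p$. On the cube, $\mathrm{Br}_a(z,p^*)=N(z-p^*)^2$, where now $N=\sqrt{\beta/2}\,\|\cdot\|$. We have $N(z-p^*)\le\sqrt{2\Delta/t}$ on $Y$ and $N\le\sqrt{\epsilon}$ on $\rho Q$. Therefore $N(v)\le4\sqrt{\Delta/t}$, and
$$\mathrm{Br}_a(y,p^*)\le16\Delta/(tK^2)\le142\Delta/400.$$

In both cases (1) gives $\mathrm{gap}(y)\le151\Delta/400<\Delta/2$, a contradiction. □

PROOF OF LEMMA 8. If $S'\subseteq S$, then $Z(S')\subseteq Z(S)$, so covering is monotone. We claim that every $S\subseteq X$ is covered by a subset $S'$ of size at most $M$.

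Scan $S$ from best to worst, and add to $S'$ each tuple that $S'$ does not yet cover. When $x$ is added after $s$, the vector $v=s-x$ lies outside $\eta Z(S')$. By symmetry and convexity, every chord of $Z(S')$ parallel to $v$ has length at most $2\|v\|/\eta$. Adding the segment $[-v,v]$ lengthens each such chord by $2\|v\|$, so the volume grows by a factor of at least $1+\eta$. The body starts as $E(X)$ and stays inside $|S'|\,E(X)$. Thus $(1+\eta)^{|S'|-1}\le|S'|^d$, which proves the claim.

Among $2M+1$ independent draws, at most $M$ are therefore not covered by the others. By symmetry, the last draw is not covered by the first $2M$ with probability at most $M/(2M+1)<1/2$. □

### A.2 Lower bounds

We use the following standard hiding argument.

**Lemma 11.** *Let $U_1,\dots,U_m$ be utilities and $R_1,\dots,R_m$ disjoint regions. Suppose that, for each $i$:*

- *$U_i$ orders the displayable tuples outside $R_i$ according to one common reference ranking;*
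- *every tuple of $D\setminus R_i$ has gap more than $\epsilon$ under $U_i$.*

*Then regret $\epsilon$ needs at least $m/2$ tuples. The utilities and the reference may depend on a common random $u$.*

PROOF. Suppose the algorithm displays at most $k$ tuples. Fix $u$ and the coins, and answer by the reference ranking. The first $k$ displayed tuples meet at most $k$ regions. For every other $i$, the run against $U_i$ is identical and fails. The success probability averaged over $i$ is thus at most $k/m$. □

PROOF OF THEOREM 9(a). **Lower bound:** Take $\Omega(\epsilon^{-(d-1)/2})$ unit vectors $v$ with positive coordinates and pairwise distances at least $2\sqrt\epsilon$. Let $D$ consist of the tuples $p_v=\mathbf1-v$, and let $A_v(p)=\langle v,p-\mathbf1\rangle$. Then $A_v(p_v)=-1$, and $A_{v'}(p_v)\ge-1+2\epsilon$ for $v'\ne v$.

Use the reference $\min_vA_v$ and the utilities $U_v=\min_{v'\ne v}A_{v'}$. Let $R_v$ be the region where $A_v$ is the unique minimum. Lemma 11 applies.

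**Upper bound:** For $s\in[0,1]$, let
$$H_s=\{p\in[0,2]^d:U(p)\ge U(s\mathbf1)\}.$$
This convex body contains $[1,2]^d$. One comparison with $s\mathbf1$ decides membership, except on its boundary. Given such a weak membership oracle and known inner and outer balls, a convex function can be minimized to accuracy $\epsilon'$ with $\mathrm{poly}(d,\log(1/\epsilon'))$ queries [17, Section 4.3]. So we can compute the projection of a point onto $H_s$, within distance $\epsilon$, with $\mathrm{polylog}(1/\epsilon)$ comparisons.

Following [18], take a fixed sphere that encloses $[0,2]^d$ at distance at least $1$. Project onto $H_s$ a $\sqrt\epsilon$-dense set of $O(\epsilon^{-(d-1)/2})$ points of the sphere.

For a unit vector $w$, let $z$ maximize $\langle w,\cdot\rangle$ on $H_s$, and let $x=z+\gamma w$ lie on the sphere, where $\gamma\ge1$. Let $x'$ be a chosen point within $\sqrt\epsilon$ of $x$, with projection $z'$. Both the projection and its residual are $1$-Lipschitz maps, and $\langle x'-z',z-z'\rangle\le0$. Hence
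$$\gamma\langle w,z-z'\rangle\le\langle(x-z)-(x'-z'),\,z-z'\rangle\le\epsilon.$$
The hull $P_s$ of the computed projections is therefore within Hausdorff distance $2\epsilon$ of $H_s$.

If some $p\in D$ is within $2\epsilon$ of $P_s$, then $U(p)\ge U(s\mathbf1)-4\sqrt d\,\epsilon$. Otherwise $U(p^*)<U(s\mathbf1)$. Since $U(\mathbf0)\le U\le U(\mathbf1)$ on $D$, binary search on $s$ to precision $\epsilon$ finds a tuple with gap $O(\epsilon)$. Rescale $\epsilon$. □

PROOF OF THEOREM 9(b). We place a small curved cluster on each facet of a polyhedral paraboloid. The clusters are staggered so that any single tuple can be raised while all the others stay sorted by one coordinate.

Let $k=d-2$, let $T$ be a large integer, and set
$$\theta=T^{-k},\qquad r=T^{-(k+1)},\qquad\omega=\frac{\theta}{32d},\qquad\mu=\frac{8\omega}r=\frac T{4d}.$$
Write a point as $z=(\alpha(z),q(z),h(z))\in\mathbb R\times\mathbb R^k\times\mathbb R$, and let $\bar z=(\alpha(z),q(z))$.

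**Centers:** For each $i\in\{0,\dots,1/r-1\}^{k+1}$, define a center $c\in[0,2]\times[0,1]^k$ by
$$\alpha(c)=r\theta\sum_{j=1}^{k+1}T^{j-1}i_j,\qquad q(c)=r\,(i_1,\dots,i_k).$$
For distinct centers, put $\Gamma=\|c-c'\|$ and $\pi=|\alpha(c)-\alpha(c')|$. Since $\theta T^k=1$, we have $\Gamma\ge r$. We claim that
$$\Gamma^2/4+\pi\ge2\omega\Gamma.\tag{3}$$
This is immediate if $\Gamma\ge\theta/4$.

Otherwise the index differences $f_j$ satisfy $|f_j|<T/4$ for $j\le k$. If $f_j\ne0$ for some $j\ge2$, the highest such term dominates and $|\sum_jT^{j-1}f_j|\ge T/2$. If not, this absolute value equals $|f_1|$. In both cases $\pi\ge\theta\|q(c)-q(c')\|_\infty$. Hence $\Gamma\le d\pi/\theta$, which gives (3).

**Clusters:** For each center let
$$A_c(z)=h(z)-\langle c,\bar z\rangle+\|c\|^2/2.$$
For every $\xi\in(r/\sqrt T)\mathbb Z^k$ with $\|\xi\|\le r/8$, the cluster of $c$ contains the tuple $y$ defined by
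$$\bar y=c+(\mu\|\xi\|^2/2,\ \xi),\qquad A_c(y)=0.$$
Denote its offset by $\xi_y$. Note that
$$\mu\|\xi_y\|\le\omega,\qquad0\le\alpha(y)-\alpha(c)\le\omega r/16,\qquad\|\bar y-c\|\le r/4.$$
Let $D$ be the union of the clusters, so $|D|=\Omega(r^{-(k+1)}T^{k/2})$. For $z$ in the cluster of $c'\ne c$,
$$A_c(z)=\Gamma^2/2+\langle c'-c,\bar z-c'\rangle\ge\Gamma^2/4\ge r^2/4.\tag{4}$$

**Utilities:** For $y$ in the cluster of $c$, define
$$F_y(z)=A_c(z)+\alpha(z)-\alpha(y)-\mu\langle\xi_y,q(z)-q(y)\rangle,$$
$$V_c(z)=2\min\{0,\alpha(z)-\alpha(c)\}.$$
If $z$ is in the same cluster, then $V_c(z)=0$ and $F_y(z)=\mu\|\xi_z-\xi_y\|^2/2$. The latter is $0$ for $z=y$ and at least $r^2/(8d)$ otherwise.

If $z$ is in the cluster of $c'\ne c$, we use the identity $\alpha(z)-\alpha(c)-V_c(z)=|\alpha(z)-\alpha(c)|$. Together with (4) and (3), it gives
$$F_y(z)-V_c(z)\ge\Gamma^2/4+\pi-\omega r/8-\omega(\Gamma+r/4)\ge0.$$

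Now let $x$ be in the cluster of $c$, and put $\nu=r^2/(48d)$. With $y$ ranging over the other tuples of that cluster, define
$$U_x=\min\Big\{\min_{c'\ne c}(A_{c'}+V_c),\ \min_{y\ne x}F_y\Big\}+\nu\alpha.$$
The bounds above show that $U_x=V_c+\nu\alpha$ on $D\setminus\{x\}$. This is a strictly increasing function of $\alpha$, so $U_x$ ranks $D\setminus\{x\}$ by $\alpha$, whatever $x$ is. These values are at most $3\nu$, while $U_x(x)\ge r^2/(8d)$. Thus every tuple other than $x$ has gap at least $r^2/(16d)$.

**Normalization:** Each $U_x$ is a minimum of affine functions whose $h$-coefficient is $1$ and whose other coefficients lie in $[-4,4]$. The invertible substitution $\bar z=(p_1,\dots,p_{d-1})$, $h=5\sum_ip_i$ puts all coefficients in $[1,9]$. Translate and shrink $D$ into the unit cube, and divide the utilities by a constant depending on $d$. They now lie in $\mathcal C$, and the gaps are $\Omega(r^2)$.

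Choose $T$ so that $r^2=\Theta(\epsilon)$ and the gaps exceed $\epsilon$. Lemma 11 with $R_x=\{x\}$ gives the lower bound
$$\frac{|D|}2=\Omega\Big(r^{-(k+1)-\frac k{2(k+1)}}\Big)=\Omega\Big(\epsilon^{-\frac{d-1}2-\frac{d-2}{4(d-1)}}\Big).\qquad□$$

PROOF OF THEOREM 10. The bump
$$g_{z,r}(p)=\max\{r,\|p-z\|_\infty\}-\|p-z\|_\infty$$
is $1$-regular. It equals $r$ at $z$ and vanishes outside the open $\ell_\infty$-ball of radius $r$ around $z$.

(a) Let $r=2(d\sigma+\epsilon)$, and let $D$ be the grid of spacing $2r$ in the cube, so $|D|\ge(2r)^{-d}$. If $g=g_{z,r}$ with $z\in D$, every other tuple has gap at least $r-d\sigma>\epsilon$. Apply Lemma 11 with the reference $\langle u,\cdot\rangle$ and the balls as regions.

(b) This is an averaged form of the sphere argument of [1]. Let $D$ be an $\epsilon/(\sigma\sqrt d)$-dense subset of the nonnegative unit vectors, so that $U(p^*)\ge\|u\|-\epsilon$. If $q\in D$ has gap at most $\epsilon$, then
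$$\|u\|^2-\langle u,q\rangle^2\le4\epsilon\|u\|\le4\sqrt d\,\epsilon\sigma.$$
So $u$ is within $O(\sqrt{\epsilon\sigma})$ of the line spanned by $q$, which has probability $O((\epsilon/\sigma)^{(d-1)/2})$. A union bound proves the first claim. For fixed coins, a pairwise algorithm that displays $k$ tuples has at most $k2^k$ tuples in its whole decision tree. This proves the second.

(c) Split the cube into equal cells of side $1/\lceil\epsilon^{-1/2}\rceil$. In each cell place $m=\Omega(\epsilon^{-d/2})$ disjoint $\ell_\infty$-balls of radius $r=(d+2)\epsilon$, and let $D$ consist of all their centers. Let $R_i$ be the union of the $i$th balls of all cells. Let $g_i$ be $-\|p\|^2/2$ plus the bumps on those balls.

Outside $R_i$ the utility is $\|u\|^2/2-\|p-u\|^2/2$, which we take as the reference. The $i$th center in the cell containing $u$ has utility at least
$$\|u\|^2/2-d\epsilon/2+r>\|u\|^2/2+\epsilon.$$
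Lemma 11 completes the proof. □
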